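# The worst-case performance of affine policies for multi-stage adaptive optimization: dimension and horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $T$-stage adaptive linear optimization problems with fixed constraint matrices, nonnegative costs and nonnegative right hand sides. There are $m$ uncertain right hand sides, which range over a convex compact set $\mathcal U\subset\mathbb R^m_+$ of dimension $k$. We prove that the best affine policy costs at most
$$\Phi=\min\{m^{1-1/T},\ (k+1)^{1-1/(2T)}\}$$
times the best adaptive policy. For every fixed $T\ge2$ and all $m,k$, this bound is tight up to a factor $O(\log^4(2\Phi))$, when the numbers of variables and deterministic constraints are unrestricted. In two stages, the exponent of the dimension is therefore $3/4$ and not $1/2$, and this holds already for covering problems of polynomial size. The proofs use a geometric quantity, the *tree dilation factor* of $\mathcal U$, which equals the worst-case ratio over all problems with uncertainty set $\mathcal U$.

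**Keywords** Robust optimization, Multi-stage optimization, Affine policies, Nonnegative matrices

## 1 Introduction

We consider a linear optimization problem with $T\ge2$ decision stages and an uncertain right hand side $b=(b_{[1]},\dots,b_{[T-1]})$. The block $b_{[t]}$ is revealed after the decision $y_t$ is taken. Thus $y_t$ may depend only on the history $b_{<t}=(b_{[1]},\dots,b_{[t-1]})$. The problem is
$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\inf_{y(\cdot)}\ &\sup_{b\in\mathcal U}\ d^\top y(b)\\
&By(b)\ge b,\quad Cy(b)\ge c,\quad y(b)\ge0,\qquad\forall b\in\mathcal U,\\
&y(b)=\big(y_1,\ y_2(b_{<2}),\dots,\ y_T(b_{<T})\big).
\end{aligned}\tag{1}
$$
Here $B$ and $C$ are arbitrary real matrices, $c,d\ge0$, and $\mathcal U\subset\mathbb R^m_+$ is nonempty, convex, compact and different from $\{0\}$. Requiring each $y_t$ to be affine in $b_{<t}$ gives the value $z_{Aff}(\mathcal U)$. Ratios of the two values refer to instances with $0<z_{Adapt}<\infty$.

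The amount of uncertainty can be measured by the number $m$ of uncertain rows, or by the dimension $k$ of the affine hull of $\mathcal U$. These can be very different. If a few factors drive the demands at many locations, then $m$ is large while $k$ is at most the number of factors.

**Hardness.** Under a standard complexity assumption, Problem (1) is hard to approximate within any constant factor, even for two-stage covering problems (Feige et al., 2007). An optimal affine policy can be computed efficiently whenever linear optimization over $\mathcal U$ is tractable (Ben-Tal et al., 2004).

**Approximability.** Bertsimas et al. (2011) bound the ratio of static two-stage solutions by $1+\rho/s$, where $s$ is the symmetry of $\mathcal U$ and $\rho\le1$ is its translation factor. Since $s\ge1/k$, their argument gives the bound $k+1$. Ben-Tal et al. (2020) construct piecewise affine policies from dominating sets. Thomä et al. (2023) extend these to many stages and obtain the ratio $O(\sqrt m)$, assuming that $\mathcal U$ is down-monotone.

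**Affine Policies.** For $T=2$ and a nonnegative first-stage matrix, Bertsimas and Goyal (2012) prove the bound $O(\sqrt m)$ and show that the exponent is optimal. Their bound for few uncertain parameters counts uncertain rows, which is our $m$. Polylogarithmic bounds hold for nonnegative recourse matrices and budgeted or packing sets (El Housni and Goyal, 2021; El Housni et al., 2021). Leclère (2026) determines when two-stage affine policies are exact for all affine right hand sides.

Our starting point is the two-stage bound of Bertsimas and Bidkhori (2015),
$$
z_{Aff}(\mathcal U)\le\frac{\lambda(1+\rho/s)}{\lambda+\rho/s}\;z_{Adapt}(\mathcal U),\tag{2}
$$
where the simplex dilation factor $\lambda$ measures how well a simplex approximates $\mathcal U$. With the general estimates for $\lambda$ and $s$, this bound is linear in the dimension. They propose the multi-stage problem for further study. For affine policies on general convex sets, we know of no earlier bound sublinear in $k$, and none sublinear in $m$ when $T\ge3$.

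Our main contribution is to determine both exponents. Let $\Gamma_T(m,k)$ be the supremum of $z_{Aff}/z_{Adapt}$ over instances of (1) with at most $m$ uncertain rows and $\dim\mathcal U\le k$. We prove that
$$
c_T\,\frac{\Phi}{\log^4(2\Phi)}\ \le\ \Gamma_T(m,k)\ \le\ \Phi:=\min\big\{m^{1-1/T},\ (k+1)^{1-1/(2T)}\big\},\tag{3}
$$
where $c_T>0$ depends only on $T$. The square-root law therefore fails in two ways.

* In two stages, the worst-case ratio in dimension $k$ is $k^{3/4}$ up to logarithmic factors.
* In $T$ stages, the worst-case ratio with $m$ uncertain rows is $m^{1-1/T}$ up to a factor depending only on $T$. With $O(\log m)$ stages it can be $\Omega(m/\log m)$.

The general lower-bound instances are finite, but we do not bound their size by a polynomial. For $T=2$ we also give covering instances of polynomial size.

Section 2 identifies the worst-case ratio for a given set with a geometric quantity. Section 3 proves the upper bound in (3), and Section 4 proves the lower bound. Section 5 compares the results with earlier bounds and treats two special classes of sets.

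Throughout, $e$ is the vector of ones, $e_i$ is a unit vector, and $[n]=\{1,\dots,n\}$. Inequalities between matrices are entrywise. The symbol $\top$ denotes transposition, while $M^T$ is the $T$th power of $M$.

## 2 A Geometric Property of Uncertainty Sets

In this section, we replace the simplex behind (2) by a scenario tree whose probabilities are affine in $b$.

### 2.1 The Tree Dilation Factor of a Convex Set

An *affine scenario tree* on $\mathcal U$ is a finite family of points $u^j\in\mathcal U$, repetitions allowed, together with affine functions $\ell_j:\mathcal U\to\mathbb R_+$. We require that $\sum_j\ell_j=1$ and that, for each stage $t$ and history $h$, the function
$$\ell_{t,h}(b):=\sum_{j:\ u^j_{<t}=h}\ell_j(b)$$
depends only on $b_{<t}$. It is then an affine function of $b_{<t}$.

The *mean* of the tree is the affine map $S(b)=\sum_j\ell_j(b)u^j$. Merging two trees with their weights multiplied by $\theta$ and $1-\theta$ gives a tree, so the means form a convex set. The *tree dilation factor* is
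$$\Lambda(\mathcal U):=\inf\{\alpha>0:\ \text{some tree satisfies }\alpha S(b)\ge b\ \ \forall b\in\mathcal U\}.$$
It depends on the division of the coordinates into stages. Taking $b$ to maximize a coordinate that is not identically zero shows that every admissible $\alpha$ is at least $1$.

The earlier geometric bounds come from particular trees. A single scenario at the point of symmetry $b^0$ gives $1+\rho/s$. For $T=2$, the vertices of the approximating simplex, weighted by the barycentric coordinates of $b^0+(b-b^0)/\lambda$, give (2).

### 2.2 The Worst-Case Ratio for a Given Set

We first show that $\mathcal U$ is almost dominated by a finite subset, in the nonanticipative sense of Thomä et al. (2023).

**Lemma 1** *For every $\varepsilon>0$ there is a map $\Psi:\mathcal U\to\mathcal U$ with finite range such that $(1+\varepsilon)\Psi(b)\ge b$ and, for each $t$, $\Psi(b)_{<t}$ depends only on $b_{<t}$.*

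**Proof** Fix $b^0$ in the relative interior of $\mathcal U$. Let $D$ be the span of $\mathcal U-b^0$, and let $D_t=\{v\in D:v_{<t}=0\}$. These subspaces are nested, so $D$ has a basis that contains a basis of each $D_t$.

Define $r(b)$ by rounding the coefficients of $b-b^0$ in this basis down to multiples of $\delta$, and adding back $b^0$. The map $r$ has finite range, and $b-b'\in D_t$ implies $r(b)-r(b')\in D_t$. For small $\delta$, the point $\tilde b=b^0+(r(b)-b)/\varepsilon$ lies in $\mathcal U$ for every $b\in\mathcal U$. Then
$$\Psi(b):=\frac{r(b)+\varepsilon b^0}{1+\varepsilon}=\frac{b+\varepsilon\tilde b}{1+\varepsilon}$$
has the stated properties. ■

**Theorem 1** *The supremum of $z_{Aff}/z_{Adapt}$ over all instances of (1) with uncertainty set $\mathcal U$ equals $\Lambda(\mathcal U)$.*

**Proof** Take a feasible policy $y$ and a tree with $\alpha S(b)\ge b$ on $\mathcal U$. Put
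$$\hat y(b)=\alpha\sum_j\ell_j(b)\,y(u^j).$$
Its stage-$t$ component is $\alpha\sum_h\ell_{t,h}(b)y_t(h)$, which is affine in $b_{<t}$. We have $\hat y(b)\ge0$, $B\hat y(b)\ge\alpha S(b)\ge b$, and $C\hat y(b)\ge\alpha c\ge c$. The cost of $\hat y$ is at most $\alpha$ times that of $y$. Hence $z_{Aff}\le\Lambda(\mathcal U)z_{Adapt}$.

For the converse, take $\Psi$ from Lemma 1 and let $H_t=\{\Psi(b)_{<t}:b\in\mathcal U\}$. Introduce a stage-$t$ variable $y_{t,h}\ge0$ for each $h\in H_t$. Minimize the single first-stage variable subject to
$$
y_{t,h}=\sum_{h'\in H_{t+1}:\ h'_{<t}=h}y_{t+1,h'}\quad(t<T,\ h\in H_t),
\qquad\sum_{u\in H_T}y_{T,u}\,u\ge b.\tag{4}
$$
Setting $y_{t,h}=1+\varepsilon$ if $h=\Psi(b)_{<t}$, and $0$ otherwise, gives a feasible policy. Every feasible policy costs at least $1$, again by maximizing a coordinate. So $1\le z_{Adapt}\le1+\varepsilon$.

If an affine policy has cost $\alpha$, the functions $\ell_u=y_{T,u}/\alpha$, $u\in H_T$, satisfy $\ell_{t,h}=y_{t,h}/\alpha$. They form a tree with $\alpha S(b)\ge b$. Thus $z_{Aff}\ge\Lambda(\mathcal U)$. ■

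The equations in (4) allow the rows for $b_{[t]}$ to be written using only stage-$(t+1)$ variables. Our lower bounds therefore also apply to models in which demand must be met as soon as it is observed.

## 3 On the Performance of Affine Policies

In this section, we bound $\Lambda(\mathcal U)$ by the trace of a nonnegative matrix whose $T$th power is dominated by a matrix of rank one.

Deleting coordinates that vanish on $\mathcal U$ does not change $\Lambda(\mathcal U)$. We may therefore assume that $\mathcal U$ contains a strictly positive vector. For an affine function $\ell(b)=a_0+a^\top b$, write $\hat\ell(\theta,x)=a_0\theta+a^\top x$.

The first lemma is a duality statement. For $T=2$ it is close to the duals of affine policies in Ardestani-Jaafari and Delage (2021) and Leclère (2026).

**Lemma 2** *Let $0<\alpha<\Lambda(\mathcal U)$. There are $\pi\in\mathbb R^m_+$ and $v^1,\dots,v^m\in\mathcal U$ such that the matrix $M$ with columns $\pi_iv^i$ has $\operatorname{tr}M\ge\alpha$, and every affine scenario tree satisfies*
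$$\sum_j\hat\ell_j(\pi^\top u^j,Mu^j)\le1.\tag{5}$$
*Each term in (5) is nonnegative, and $\pi^\top u\le1$ for all $u\in\mathcal U$.*

**Proof** Work in the finite-dimensional space of affine maps $f:\mathcal U\to\mathbb R^m$. The functionals
$$\varphi(f)=\sum_i\pi_if(v^i)_i,\qquad\pi\ge0,\ v^i\in\mathcal U,$$
form a closed convex cone, since $\mathcal U$ is convex and compact. Its dual is the cone of maps that are nonnegative on $\mathcal U$. Hence every functional that is nonnegative on those maps has the displayed form.

The convex set of maps $\alpha S-\mathrm{id}$, with $S$ the mean of a tree, contains no nonnegative map. Separation gives such a $\varphi$, with $\pi\ne0$, for which
$$\alpha\varphi(S)\le\varphi(\mathrm{id})=\operatorname{tr}M\qquad\text{for all }S.$$
A single strictly positive scenario has $\varphi(S)>0$. We can thus rescale $\pi$ so that $\sup_S\varphi(S)=1$, and then $\operatorname{tr}M\ge\alpha$.

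Finally, $\hat\ell_j(\pi^\top u^j,Mu^j)=\sum_i\pi_iu^j_i\ell_j(v^i)\ge0$, and these terms sum to $\varphi(S)$. Trees with one scenario give $\pi^\top u\le1$. ■

For $v\in\mathcal U$, let $\mathcal U_t(v)=\{u\in\mathcal U:u_{<t}=v_{<t}\}$. The next lemma says that multiplying by $M$ removes one stage of uncertainty, up to domination.

**Lemma 3** *Let $M$ be as in Lemma 2, let $t<T$, and let $v\in\mathcal U$. There is $g\in\mathcal U$ such that every $u\in\mathcal U_t(v)$ satisfies $Mu\le z$ for some $z\in\mathcal U_{t+1}(g)$.*

**Proof** Consider the closed convex cone $K=\{\theta(1,b_{<t+1}):\theta\ge0,\ b\in\mathcal U\}$. Put
$$\omega(u)=\big(\pi^\top u,(Mu)_{<t+1}\big),\qquad X(u)=\{g\in\mathcal U:(1,g_{<t+1})-\omega(u)\in K\}.$$
We claim that the compact sets $X(u)$, $u\in\mathcal U_t(v)$, have a common point.

If not, finitely many of them, $X(u^1),\dots,X(u^n)$, have empty intersection. The compact convex set
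$$\big\{\big((1,g_{<t+1})-\omega(u^j)\big)_{j\in[n]}:\ g\in\mathcal U\big\}$$
is then disjoint from $K^n$. Strict separation gives affine functions $\ell_j$ of $b_{<t+1}$, nonnegative on $\mathcal U$, such that after rescaling
$$\max_{g\in\mathcal U}\sum_{j=1}^n\ell_j(g)\le1<\sum_{j=1}^n\hat\ell_j(\pi^\top u^j,Mu^j).$$
Add the scenario $u^0=v$ with weight $\ell_0=1-\sum_{j=1}^n\ell_j$. The result is an affine scenario tree. Indeed, at stages $s\le t$ all scenarios share one history, of total weight $1$. At stages $s>t$ every weight depends only on $b_{<s}$. This tree violates (5), which proves the claim.

Let $g$ be a common point. For $u\in\mathcal U_t(v)$, write $(1,g_{<t+1})=\omega(u)+\theta(1,b_{<t+1})$ with $\theta\ge0$ and $b\in\mathcal U$. Then
$$z:=Mu+\theta b=\sum_i\pi_iu_iv^i+\theta b$$
is a convex combination of points of $\mathcal U$. It satisfies $z_{<t+1}=g_{<t+1}$ and $z\ge Mu$. ■

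We can now prove the upper bound.

**Theorem 2** *Every instance of (1) with $\dim\mathcal U=k$ satisfies*
$$z_{Adapt}(\mathcal U)\le z_{Aff}(\mathcal U)\le\min\big\{m^{1-1/T},\ (k+1)^{1-1/(2T)}\big\}\cdot z_{Adapt}(\mathcal U).$$

**Proof** By the first part of the proof of Theorem 1 and by Lemma 2, it suffices to bound $\operatorname{tr}M$.

Choose any $g^1\in\mathcal U$, so that $\mathcal U_1(g^1)=\mathcal U$. Obtain $g^{t+1}$ by applying Lemma 3 at stage $t$ to $g^t$. Since $M\ge0$, induction shows that for every $u\in\mathcal U$ the vector $M^{t-1}u$ is dominated by a point of $\mathcal U_t(g^t)$. The set $\mathcal U_T(g^T)$ consists of the single point $p:=g^T$. Taking $u=v^i$ gives
$$M^T\le p\pi^\top,\qquad\pi^\top p\le1.\tag{6}$$

First, $\sum_i(M_{ii})^T\le\operatorname{tr}(M^T)\le1$. Hölder's inequality yields $\operatorname{tr}M\le m^{1-1/T}$.

Second, let $p'=p+\varepsilon e$, $\pi'=\pi+\varepsilon e$ and $D=\operatorname{diag}\big(\sqrt{p'_i/\pi'_i}\big)$. By (6),
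$$0\le(D^{-1}M^TD)_{ij}\le\sqrt{p'_i\pi'_i}\,\sqrt{p'_j\pi'_j}.$$
The squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm (Schur's inequality). Letting $\varepsilon\to0$, we find that the eigenvalues $\mu_i$ of $M$ satisfy
$$\sum_i|\mu_i|^{2T}\le(\pi^\top p)^2\le1.$$
The columns of $M$ lie in the linear span of $\mathcal U$, so at most $k+1$ eigenvalues are nonzero. Hölder's inequality now gives $\operatorname{tr}M\le(k+1)^{1-1/(2T)}$. ■

## 4 On the Tightness of the New Bound

We first reverse the argument of Section 3 and turn matrices into uncertainty sets. We then construct matrices of low rank and large trace.

### 4.1 From Matrices to Uncertainty Sets

Call a nonnegative $N\times N$ matrix $M$ *$T$-mixing* if its row and column sums are at most $1$ and every entry of $M^T$ is at most $1/N$.

**Lemma 4** *If $M$ is $T$-mixing and has rank $r$, there is a polytope $\mathcal U\subset\mathbb R_+^{(T-1)N}$ with*
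$$\dim\mathcal U\le(T-1)(r+1),\qquad\Lambda(\mathcal U)\ge\tfrac12\operatorname{tr}M.$$

**Proof** Let $V$ be spanned by $e$ and the columns of $M$. With the convention $b_{[0]}=e/N$, define
$$\mathcal U=\big\{b:\ b_{[t]}\in V\cap\mathbb R^N_+,\ \ e^\top b_{[t]}\le1,\ \ Mb_{[t]}\le b_{[t-1]},\ \ t=1,\dots,T-1\big\}.$$
This polytope contains $0$ and the points $w^i$, $i\in[N]$, with blocks $w^i_{[t]}=M^{T-t}e_i$. For $u\in\mathcal U$, define $W(u)$ and the delayed vector $G(u)$ by
$$W(u)=\sum_i(u_{[T-1]})_i\,w^i,\qquad G(u)_{[t]}=u_{[t-1]}.$$
The point $W(u)$ is a convex combination of $0$ and the $w^i$. The point $G(u)$ lies in $\mathcal U$ because $Me\le e$.

Their difference $R=G(u)-W(u)$ also lies in $\mathcal U$. Its blocks are $R_{[t]}=u_{[t-1]}-M^{T-t}u_{[T-1]}\in V$. Iterating the constraints on $u$ gives $0\le R_{[t]}\le u_{[t-1]}$. Moreover $MR_{[1]}\le Me/N\le e/N$, and for $t\ge2$,
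$$MR_{[t]}\le u_{[t-2]}-M^{T-t+1}u_{[T-1]}=R_{[t-1]}.$$
Consequently, every affine function $\ell\ge0$ on $\mathcal U$ satisfies
$$\sum_i(u_{[T-1]})_i\,\ell(w^i)\le\ell(W(u))=\ell(G(u))+\ell(0)-\ell(R)\le\ell(G(u))+\ell(0).\tag{7}$$

Next, every affine scenario tree satisfies
$$\sum_j\ell_j(G(u^j))=1.\tag{8}$$
To see this, choose a scenario $u^h$ for each stage-$t$ history $h$ of the tree, and let $\sigma_t=\sum_h\ell_{t,h}(G(u^h))$. The function $\ell_{t,h}$ reads only $G(u^h)_{<t}$, which is determined by $u^h_{<t-1}$. The weights of all stage-$t$ histories with the same parent are therefore evaluated at the same argument, and they sum to the parent's weight. Hence $\sigma_T=\dots=\sigma_1=1$, which is (8).

Suppose now that $\alpha S(b)\ge b$ on $\mathcal U$. Apply this at $w^i$, in coordinate $i$ of the last block, and sum over $i$. By (7) and (8),
$$\operatorname{tr}M\le\alpha\sum_j\sum_i(u^j_{[T-1]})_i\,\ell_j(w^i)\le2\alpha.\qquad■$$

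This already gives the exponent of $m$.

**Proposition 1** *For all integers $T,n\ge2$ there is a polytope $\mathcal U\subset\mathbb R^m_+$, with $m=(T-1)n^T$, such that*
$$\Lambda(\mathcal U)\ge\frac14\Big(\frac m{T-1}\Big)^{1-1/T}.$$

**Proof** For $x,y\in[n]^T$, let $Q(x,y)=1/n$ if $(x_2,\dots,x_T)=(y_1,\dots,y_{T-1})$, and $0$ otherwise. This is the random walk on the de Bruijn graph. It is doubly stochastic, and the entries of $Q^s$ are at most $n^{-s}$ for $0\le s\le T$. By the binomial theorem, $M=(Q+I/n)/2$ is $T$-mixing. Its trace is at least $n^{T-1}/2$, and Lemma 4 applies. ■

Taking $n=2$ gives $\Lambda(\mathcal U)\ge m/(8\log_2m)$ with $T\le\log_2m$.

### 4.2 Mixing Matrices of Low Rank

We build a directed multigraph with few short walks between any two vertices, whose adjacency matrix $Y$ differs from a large multiple of the identity by a matrix of low rank. We then reverse the sign of the diagonal at a logarithmic cost in rank.

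Attaching rows of a Hadamard matrix to the points of an incidence structure is an idea from the Steiner frames of Fickus et al. (2012). The sign reversal uses the standard low-rank approximation of the identity; see Alon (2009).

Fix $T$. In the rest of this section, implicit constants depend only on $T$. Let $g$ be a large power of $2$, and set
$$q=g^{T-1},\quad\eta=6T\log_2q,\quad\Delta=4q(T+2),\quad n=36T^3\eta^2\Delta^{2T},\quad L=n/q.$$
Let $F=\mathbb F_2^{\log_2(4q)}$, with its standard bilinear form. Choose $A_1,A_2\subset F\setminus\{0\}$ with $|A_1|=q$ and $|A_2|=g$. The vertex set is
$$\Omega=[n]\times A_1\times A_2,\qquad N=|\Omega|=nqg=ng^T.$$

For $x=(x_0,x_1,x_2)\in\Omega$, put $x^{(1)}=x_0$, $x^{(2)}=(x_0,x_1)$ and $x^{(3)}=x$. We call $x^{(j)}$ the *level-$j$ cell* of $x$. A *slot* is a pair consisting of a cell of level $1$ or $2$ and an element $\xi\in F$. A *labeling* $\phi$ assigns an element of $[L]$ to every slot.

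Given $\phi$, draw an arc $x\to y$ of *type* $(j,\xi)\in\{1,2\}\times F$ whenever $x^{(j)}\ne y^{(j)}$ and
$$\phi(x^{(j)},\xi)=\phi(y^{(j)},\xi),\qquad\langle x_j,\xi\rangle=0,\qquad\langle y_j,\xi\rangle=1.\tag{9}$$
Let $Y(x,y)$ be the number of arcs from $x$ to $y$. The diagonal of $Y$ is zero. The last two conditions in (9) ensure that *consecutive arcs of a directed walk have different types*.

**Lemma 5** *For every labeling, $\operatorname{rank}(Y-qI)\le9n$.*

**Proof** Let $R_j(x,y)$ count the $\xi$ satisfying (9), without requiring $x^{(j)}\ne y^{(j)}$. Splitting according to $\xi$ and the common label writes $R_j$ as a sum of $4qL=4n$ matrices of rank at most one.

Let $E_j(x,y)$ be the indicator of $x^{(j)}=y^{(j)}$. Then $E_1$ has rank $n$ and $E_3=I$.

Suppose $x^{(j)}=y^{(j)}$, so that the labels in (9) agree. If $x_j=y_j$, no $\xi$ satisfies (9). Otherwise $x_j$ and $y_j$ are linearly independent over $\mathbb F_2$, and exactly $|F|/4=q$ elements do. Thus the part of $R_j$ not counted by $Y$ is $q(E_j-E_{j+1})$. Summing over $j=1,2$ gives
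$$Y-qI=R_1+R_2-qE_1.\qquad■$$

**Lemma 6** *For all large $g$ there is a labeling such that*

a) *every row and column sum of $Y$ is at most $16q^3g$;*

b) *every entry of $Y^s$ is at most $(2T\eta)^{2T}q^s$, for $0\le s\le T$.*

**Proof** Choose all labels independently and uniformly. We show that each property holds with probability tending to $1$.

a) Fix a type $(j,\xi)$ and a label. The number of level-$j$ cells that receive this label for $\xi$ is binomial, with mean $q$ for $j=1$ and $q^2$ for $j=2$. By Chernoff's bound, it exceeds twice its mean with probability at most $\exp(-q/3)$. There are $8n$ choices of type and label, and $8n\exp(-q/3)\to0$.

Cells of the two levels contain $qg$ and $g$ vertices, respectively. So with probability tending to $1$, at most $2q^2g$ vertices share a label in any one type. There are $8q$ types, which gives a).

b) *An auxiliary graph.* Fix a nonempty $A\subset A_1$ with $|A|\le T+1$. Define a bipartite multigraph $\mathcal G_A$ with left nodes $[n]$ and right nodes $\{1,2\}\times F\times[L]$. Each slot $(i,\xi)$, and each slot $((i,a),\xi)$ with $a\in A$, contributes one edge. This edge joins $i$ to the right node given by the slot's level, $\xi$ and label.

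A *potential edge* is one of these slots together with a possible label. Give it weight $1/L$. The probability that a set of distinct potential edges is present is at most the product of their weights. The total weight between two given nodes is at most $|A|/L\le\Delta/n$. The total weight at a left node is $4q(1+|A|)\le\Delta$, and at a right node it is also at most $\Delta$.

*Counting walks in $\mathcal G_A$.* Call a walk *reduced* if consecutive edges are distinct. Fix left nodes $i,i'$, possibly equal. We claim that, with probability at least $1-2^{-\eta}$, all reduced walks of length at most $2T$ from $i$ to $i'$ together use at most $2T\eta$ edges.

Start with the subgraph consisting of the nodes $i,i'$ and no edges. If one of these walks has an edge outside the current subgraph, begin at its first such edge. Follow the walk until it reaches a node of the subgraph or revisits a node of this segment. This must happen, because the walk ends at $i'$. Add the segment, which we call an *ear*, to the subgraph.

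The edges of an ear are new. They are also distinct: only the last edge could repeat an earlier one, and it could repeat only its predecessor, which is excluded in a reduced walk. Each ear has at most $2T$ edges. If the claimed edge bound fails, the process therefore adds at least $\eta$ ears.

The first $\eta$ ears involve at most $2+2T\eta\le3T\eta$ nodes. Given the previous ears, a potential next ear is specified by its start, its length $l\le2T$, its first $l-1$ edges, its end and its last edge. The total weight of all these choices is at most
$$(3T\eta)^2\sum_{l=1}^{2T}\Delta^{l-1}\frac\Delta n\le\frac{18T^3\eta^2\Delta^{2T}}n=\frac12.$$
Different ears have no common edge, so the probability that $\eta$ successive ears exist is at most $2^{-\eta}$. This proves the claim.

There are at most $q^{T+1}n^2=O(q^{5T+1}\eta^4)$ choices of $A,i,i'$, while $2^{-\eta}=q^{-6T}$. With probability tending to $1$, the edge bound holds for all of them. In that case each $\mathcal G_A$ has at most $(2T\eta)^{2T}$ reduced walks of any given length at most $2T$ between two left nodes.

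*Counting directed walks in $\Omega$.* Let $1\le s\le T$ and consider directed walks of $s$ arcs from $x$ to $y$. Fix the $A_1$- and $A_2$-coordinates of the intermediate vertices. The number of ways to do so is
$$(qg)^{s-1}=g^{T(s-1)}\le q^s.$$
Let $A$ be the set of $A_1$-coordinates that occur, including those of $x$ and $y$.

Replace each arc by the two slots compared in (9). This gives a walk of length $2s$ from $x_0$ to $y_0$ in $\mathcal G_A$. It is reduced, because the two slots of one arc have different cells and consecutive arcs have different types. Together with the fixed coordinates, it determines the directed walk. This proves b) for $s\ge1$, and the case $s=0$ is immediate. ■

**Lemma 7** *For all large $g$ there is a $T$-mixing $N\times N$ matrix $M$ with*
$$\operatorname{tr}M\ge\frac{q^{2T-1}}{16T^2\eta},\qquad\operatorname{rank}M=O(q^{2T}\eta^3),\qquad N^{1-1/T}=O(q^{2T-1}\eta^2).$$

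**Proof** Let $\nu=\lceil8\ln N\rceil$. By Hoeffding's inequality, a uniform vector in $\{-1,1\}^\nu$ has inner product greater than $\nu/2$ with a given sign vector with probability at most $\exp(-\nu/8)\le1/N$. We can therefore choose sign vectors $a_x$, $x\in\Omega$, one at a time, with $a_x^\top a_y\le\nu/2$ for $x\ne y$. The matrix
$$H(x,y)=1-\frac2\nu\,a_x^\top a_y$$
has rank at most $\nu+1$, diagonal entries $-1$, and all other entries in $[0,3]$.

Take the labeling of Lemma 6, and let $M_0$ be the entrywise product of $Y-qI$ and $H$. Its diagonal entries equal $q$, and $0\le M_0\le qI+3Y$. Rank is submultiplicative under entrywise products, so Lemma 5 gives
$$\operatorname{rank}M_0\le9n(\nu+1)=O(q^{2T}\eta^3).$$
By Lemma 6, the row and column sums of $M_0$ are at most $49q^3g$, and each entry of $M_0^T$ is at most
$$\sum_{s=0}^T\binom Ts q^{T-s}3^s(2T\eta)^{2T}q^s=(16T^2\eta^2q)^T.$$

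Put $Z=16T^2\eta^2qN^{1/T}$. Since $N^{1/T}\ge q^2g$, we have $Z\ge49q^3g$. Hence $M=M_0/Z$ is $T$-mixing, and
$$\operatorname{tr}M=\frac{N^{1-1/T}}{16T^2\eta^2}.$$
Finally, $N^{1-1/T}=q\,n^{1-1/T}$ is at least $q^{2T-1}\eta$ and is $O(q^{2T-1}\eta^2)$. ■

### 4.3 The Lower Bound

**Theorem 3** *For every $T\ge2$ there is $c_T>0$ such that (3) holds for all integers $m,k\ge1$.*

**Proof** The upper bound is Theorem 2. For each large power of two $g$, Lemmas 4 and 7 give a polytope $\mathcal U_g\subset\mathbb R_+^{m_g}$ of dimension $k_g$. For a constant $K_T$, it satisfies
$$\max\{m_g^{1-1/T},\ (k_g+1)^{1-1/(2T)}\}\le\Phi_g:=K_T\,q^{2T-1}\eta^3,$$
$$\Lambda(\mathcal U_g)\ge\frac{q^{2T-1}}{32T^2\eta}=\Omega\Big(\frac{\Phi_g}{\log^4\Phi_g}\Big).$$
If $\Phi$ is large, take the largest $g$ with $\Phi_g\le\Phi$. Then $m_g\le m$, $k_g\le k$ and $\Phi<\Phi_{2g}=O(\Phi_g)$. Theorem 1 gives $\Gamma_T(m,k)\ge\Lambda(\mathcal U_g)$, as required. Bounded values of $\Phi$ are covered by $\Gamma_T(m,k)\ge1$ after decreasing $c_T$. ■

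In two stages, the large program (4) can be replaced by a small one with nonnegative data.

**Proposition 2** *For every large $k$ there is a two-stage instance with $B\ge0$, $d=e$, no deterministic rows and $\dim\mathcal U\le k$, such that*
$$z_{Aff}/z_{Adapt}=\Omega(k^{3/4}/\log^4k).$$
*The numbers of rows, variables and vertices of $\mathcal U$ are $O(k^{3/2})$.*

**Proof** Take $M$ from Lemma 7 with $T=2$, and let
$$\mathcal U=\operatorname{conv}\{0,\ Me_i,\ e/N-M^2e_i:\ i\in[N]\}\subset\mathbb R^N_+.$$
Use only second-stage variables $w\in\mathbb R^N_+$ and $w_0\ge0$, with cost $e^\top w+w_0$ and constraints $Mw+w_0e/N\ge b$. Every vertex of $\mathcal U$ is dominated by one column, so $0<z_{Adapt}\le1$.

Consider an affine policy of cost $z$. The point $M^2e_i=\sum_jM_{ji}Me_j$ is a convex combination of $0$ and the points $Me_j$. The point $e/(2N)$ is the midpoint of $M^2e_i$ and $e/N-M^2e_i$. Since $w_i$ is affine and nonnegative on $\mathcal U$,
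$$\sum_jM_{ji}\,w_i(Me_j)\le w_i(M^2e_i)\le2w_i\big(e/(2N)\big).$$
Summing constraint $j$ at $b=Me_j$ over all $j$ gives
$$\operatorname{tr}M\le2\sum_iw_i\big(e/(2N)\big)+\frac1N\sum_jw_0(Me_j)\le3z.$$

We have $\dim\mathcal U\le\operatorname{rank}M+1\le Kq^4\eta^3$ for a constant $K$. Also $N=O(q^6\eta^2)$ and $\operatorname{tr}M=\Omega(q^3/\eta)$. Choose the largest power of two $q$ with $Kq^4\eta^3\le k$. ■

## 5 Comparison with Earlier Bounds

Table 1 compares our results with the bounds that follow from the work cited in Section 1. The earlier linear upper bounds extend to any horizon through the tree with one scenario.

| Stages | Parameter | Earlier range of the exponent | Exact exponent |
|---|---|---|---|
| $T=2$ | uncertain rows $m$ | $1/2$ (nonnegative first-stage matrix) | $1/2$ |
| $T=2$ | dimension $k$ | between $1/2$ and $1$ | $3/4$ |
| fixed $T\ge3$ | uncertain rows $m$ | between $1/2$ and $1$ | $1-1/T$ |
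| fixed $T\ge3$ | dimension $k$ | between $1/2$ and $1$ | $1-1/(2T)$ |

**Table 1** Exponent of the worst-case ratio of affine policies over convex compact sets in the nonnegative orthant.

The next proposition explains why these exponents do not appear for several familiar sets. Recall that $\mathcal U$ is *down-monotone* if $0\le b'\le b\in\mathcal U$ implies $b'\in\mathcal U$.

**Proposition 3**

a) *If $\mathcal U$ is an affine image of a polytope with $f\ge2$ facets, then $\Lambda(\mathcal U)\le f^{1-1/T}$.*

b) *If $\mathcal U$ is down-monotone, then $\Lambda(\mathcal U)\le\sqrt m$ for every $T$.*

**Proof** We bound the trace of the matrix $M$ in Lemma 2.

a) We use the factorization argument of Yannakakis (1991). By Farkas' lemma, a nonnegative affine function on a polytope of positive dimension is a nonnegative combination of its facet slacks. Applying this to each coordinate of $b$ gives $M=PQ$, with nonnegative matrices of sizes $m\times f$ and $f\times m$. By (6),
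$$\sum_{i=1}^f\big((QP)_{ii}\big)^T\le\operatorname{tr}\big((QP)^T\big)=\operatorname{tr}(M^T)\le1.$$
Hence $\operatorname{tr}M=\operatorname{tr}(QP)\le f^{1-1/T}$.

b) Let $\gamma_i=\max_{b\in\mathcal U}b_i$. Give the scenario $\gamma_ie_i$ weight $\pi_ib_i$, and the scenario $0$ weight $1-\pi^\top b$. At each stage, a nonzero history has weight $\pi_ib_i$ for a coordinate $i$ already revealed, and the zero history has the remaining weight. So this is an affine scenario tree.

Inequality (5) gives $\sum_i\pi_i\gamma_iM_{ii}\le1$. Since $M_{ii}\le\pi_i\gamma_i$, we obtain $\sum_i(M_{ii})^2\le1$ and $\operatorname{tr}M\le\sqrt m$. ■

By a), if the nonnegative demands of a two-stage problem depend affinely on factors in $\{\xi\in[0,1]^k:e^\top\xi\le\beta\}$, the ratio is at most $\sqrt{2k+1}$. This holds for any number of rows and any signs of the factor loadings.

Part b) has a modeling consequence. In two stages, replacing $\mathcal U$ by its down-monotone hull $\mathcal U^\downarrow$ leaves $z_{Adapt}$ unchanged. For every $T$, part b) gives
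$$z_{Adapt}(\mathcal U^\downarrow)\ge\frac{z_{Aff}(\mathcal U^\downarrow)}{\sqrt m}\ge\frac{z_{Aff}(\mathcal U)}{\sqrt m}.$$
By Proposition 1 and Theorem 1, for fixed $T\ge3$ this replacement can multiply the adaptive cost by $\Omega(m^{1/2-1/T})$. The hull discards what early observations reveal about later ones. Down-monotonicity is thus a real restriction from three stages on.

## 6 Concluding Remarks

For Problem (1), the tree dilation factor is exactly the worst-case loss of affine policies on a given uncertainty set. Its extreme values are governed by traces of nonnegative matrices whose $T$th power is small. This gives the exponent $1-1/T$ in the number of uncertain rows and $1-1/(2T)$ in the dimension.

Two questions remain open. We do not know whether a logarithmic factor is needed in (3). We also do not know whether, for $T\ge3$, the same exponents are attained by problems whose total numbers of variables and constraints are polynomial in $m$.
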